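# A Counting Proof of the Regret Bound for DUCT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the regret bound of Ottens, Dimitrakakis and Faltings for DUCT, a sampling algorithm for distributed constraint optimisation. With the recursive confidence bound, the best cost seen in $T$ steps is at least as good as that of $2T$ assignments. This one count implies the published inequality in a stronger form and under a weaker assumption. With the naive confidence bound, we prove the inequality when no sample is repeated, which the original proof presupposes, and for all runs when the search space is a simple tree. A five-variable example shows that, for the naive bound, the unrestricted statement is false.

## 1 Introduction

Agents that schedule meetings or share radio channels have to minimise a sum of costs, of which each sees only a few terms. When exact methods are too expensive, they can sample joint assignments and keep the best. The DUCT algorithm (Ottens et al., 2012, 2017) does this, with confidence bounds deciding where to sample next. Its main guarantee, Theorem 4 of Ottens et al. (2017), bounds the worst-case error of the best of $T$ samples.

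In this paper, we derive that guarantee by counting. Costs are deterministic, so we need not know how often a poor branch is visited, or when a confidence interval becomes valid. It is enough that each step accounts for assignments that no other step accounts for.

Section 1.1 compares this argument with earlier ones. Sections 2 and 3 describe the problem and the algorithm. The results are stated in Section 4 and summarised in Section 5. The whole proof of the main theorem is in Appendix A.1. Appendix A.2 contains the additional results on the naive bound.

### 1.1 Related work and our contribution

DUCT descends from UCB (Auer et al., 2002) and UCT (Kocsis and Szepesvári, 2006), and its original analysis follows the bandit pattern. Ottens et al. (2017) argue that the confidence intervals eventually hold, bound the number of visits to the sub-optimal branch, pass to total regret and then to simple regret, and treat the optimal branch separately. This takes four lemmas and a corollary. We know of no other proof of their theorem.

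Their Lemma 1 turns a number of distinct samples into a regret bound. We keep this idea and prove what we need of it. However, they apply it to numbers of *visits*, so their argument presupposes that no sample is repeated. Our counting lemma removes this supposition for the recursive bound, and makes the bandit analysis unnecessary.

Counting the solutions that are no better than a heuristic's output is known as domination analysis (Glover and Punnen, 1997; Berend et al., 2007). Marking subtrees as solved is familiar from Monte-Carlo tree search (Winands et al., 2008). Coquelin and Munos (2007) gave a tower-of-exponentials lower bound for UCT, which was repaired by Orseau and Munos (2024), who also remark that avoiding revisits escapes it. Our Theorem 2 uses their level-by-level comparison of visit counts, in the opposite direction. Our counterexample is similar in spirit to one of Kovařík and Lisý (2015) for simultaneous-move games, where choices at different nodes fall into a common periodic pattern.

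None of our proofs relies on a result from these papers.

## 2 Distributed Constraint Optimisation

**Definition 1 (DCOP).** Agents $k=1,\dots,N$ control variables $x_k$ with finite domains $D_k$. They seek to minimise a sum of constraints $f=\sum_i f_i$ over $\mathcal D\triangleq\prod_k D_k$. Each $f_i$ is defined on some of the variables and takes values in $\mathbb R\cup\{\infty\}$.

We write $\lambda(A)$ for the size of $A\subseteq\mathcal D$, and set $f^*(A)\triangleq\min_A f$ and $f^*\triangleq f^*(\mathcal D)<\infty$. Variables with one value are constants and are substituted beforehand, so $|D_k|\ge2$. As in the original, costs are normalised: the constraints are non-negative, and their largest finite values sum to at most $1$.

The $N\ge2$ agents are arranged in a *pseudo-tree*, a rooted tree in which the variables of each constraint lie along one branch. The lowest of them enforces that constraint. A *context* $a$ of agent $k$ assigns values to those ancestors that share a constraint with the subtree of $k$. The constraints enforced by $k$ sum to $\ell^k(a,d)$ when $x_k=d$. Agents other than leaves are called *inner*.

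**Definition 2 (Plan).** A *plan* for an inner agent $k$ assigns values to the inner variables of its subtree, including $x_k$. Its *cost* in context $a$ is the sum of the constraints enforced in that subtree when every leaf takes its best value.

## 3 Distributed UCT

A *step* is one traversal from the root: contexts are passed down, and each agent reached reports a cost $y_k$ and a bound $B_k$. A leaf reports $y_k=B_k=\min_d\ell^k(a,d)$. An inner agent *plays* a value $d$, passes the resulting contexts to its children $c$, updates its statistics, and reports

$$y_k=\ell^k(a,d)+\sum_c y_c,\qquad B_k=\min_{d'}B_{a,d'}.$$

**The bounds.** Let $\tau_a$ count the agent's visits in context $a$, let $\tau_{a,d}$ count its plays of $d$ there, and let $\hat\mu_{a,d}$ be the least cost of those plays. Put

$$L_{a,d}\triangleq\sqrt{2h_a\ln\tau_a/\tau_{a,d}},$$

where $h_a$ is either $1$ or the agent's height, so that $1\le h_a\le N$. The variants DUCT-A and DUCT-B use the *naive* bound $B_{a,d}=\hat\mu_{a,d}-L_{a,d}$. The variants DUCT-C and DUCT-D use the *recursive* bound

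$$B_{a,d}=\max\Big\{\hat\mu_{a,d}-L_{a,d},\ \ell^k(a,d)+\sum_c B_c\Big\},$$

where the $B_c$ are the bounds reported at the latest play of $d$ in $a$. The bound assigned to an untried value will not matter.

**The sampling procedure.** Untried values are played first, in random order. Afterwards, values with $B_{a,d}=\hat\mu_{a,d}$ are ignored, and the agent plays a minimiser of $B_{a,d}$ among the others.

By that time $L_{a,d}>0$. Hence the naive bound ignores nothing, while the recursive bound ignores $d$ exactly when

$$\ell^k(a,d)+\sum_c B_c=\hat\mu_{a,d}.\tag{1}$$

Under the recursive bound, we call a tried value satisfying (1) *closed*. It is never played again in that context, so it stays closed. An agent with all values closed is *exhausted* in that context. It makes no further plays there, and reports $y_k=B_k=\min_d\hat\mu_{a,d}$.

This description settles two details of the original. Its test (10) adds $\ell^k$ to $\hat\mu_{a,d}$, which by its (3) and (4) already includes $\ell^k$; we count the local cost once. It also leaves open what an exhausted agent reports; we use the best cost found.

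**Termination.** The steps end when the root is exhausted or passes its stopping test. This test only truncates the run, so our upper bounds do not depend on it. In the examples, its tolerance is taken small enough not to interfere.

## 4 Theoretical Analysis

**Definition 3.** If the root obtains costs $y^1,\dots,y^T$ in its first $T$ steps, the *simple regret* is $\rho_T\triangleq\min_{t\le T}y^t-f^*$.

**Assumption 1.** *There are $\beta>0$ and $\gamma\in[0,1]$ such that, for all positive $\epsilon\ge\gamma^{1/\beta}$,*

$$\lambda(\{\mathbf x\in\mathcal D\mid f(\mathbf x)>f^*+\epsilon\})\le\lambda(\mathcal D)\,\gamma\epsilon^{-\beta}.\tag{2}$$

Ottens et al. assume this for every subset of $\mathcal D$, whereas we need it only for $\mathcal D$ itself. For $0<\epsilon<\gamma^{1/\beta}$, inequality (2) holds automatically. Letting $\epsilon\to\infty$ shows that every assignment is feasible. Thus $0\le f\le1$, and DUCT's handling of hard constraints is never invoked.

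From now on, the root variable is binary. It splits $\mathcal D$ into equal halves $A_1,A_2$, with $\Delta\triangleq f^*(A_1)-f^*(A_2)>0$. The published bound is

$$\rho_T\le\min\left\{\frac{\kappa_2}{T}\left(\frac{16\ln T}{\Delta}+\Delta\kappa_1\right),\ \left(\frac{\gamma\lambda(A_2)}{T-16\Delta^2\ln T-\kappa_1}\right)^{1/\beta}\right\},\tag{3}$$

where $\kappa_1,\kappa_2$ may depend on $\beta$, $\gamma$ and the sizes of $A_1,A_2$.

We have corrected the sign of $\Delta$, and we read the second entry as $+\infty$ unless its denominator is positive. We also take $T\ge2$. This is necessary: at $T=1$ the first entry vanishes with $\Delta$, while the regret of a random sample need not. The original derivation suggests $\Delta^{-2}$ in place of $\Delta^2$, and all our results hold for either exponent.

### 4.1 Analysis of DUCT

**Theorem 1.** *Let Assumption 1 hold. Consider any run of $T\ge2$ steps with the recursive bound, or any such run with the naive bound in which no root plan is sampled twice. Then*

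$$T\le\lambda(A_2)\qquad\text{and}\qquad\rho_T\le\left(\frac{\gamma\lambda(A_2)}{T}\right)^{1/\beta}.\tag{4}$$

*In particular, (3) holds with $\kappa_2=\lambda(A_1)$ and any $\kappa_1\ge0$.*

The theorem covers every pseudo-tree and every outcome of the random choices. To prove it, we attach to each step a different plan that costs at least as much as that step's sample. This exhibits $2T$ assignments with regret at least $\rho_T$, and Assumption 1 then bounds $\rho_T$. The details are in Appendix A.1.

### 4.2 Analysis of the naive bound

The naive bound closes nothing, so a long enough run repeats samples. Call the search space a *simple tree* if the pseudo-tree is a path and each context contains all ancestors. The contexts then form nested partitions of $\mathcal D$, and (3) survives repetition.

**Theorem 2.** *On a simple tree, every run with the naive bound satisfies (3) for all $T\ge2$, with $\kappa_1=\kappa_2$ depending only on $\lambda(\mathcal D)$.*

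Our constant is a tower of exponentials. Example 1 in Appendix A.2 shows that $\kappa_1$ must be at least $\exp(\Omega(\lambda(\mathcal D)/\ln\lambda(\mathcal D)))$. On general search spaces, no constants suffice.

**Theorem 3.** *For every $T\ge2$ there is a DCOP with five binary variables and $\Delta\ge1/2$, on which the naive bound gives $\rho_T\ge T^{-3/2}/8$ with probability at least $1/32$. It satisfies Assumption 1, even on every subset, with $\gamma=1$ and any $\beta>0$.*

With $\beta=1/2$, inequality (3) would give $\rho_T=O(T^{-2})$ uniformly over these problems. So (3) is false for DUCT-A and DUCT-B without some restriction. In the construction, two agents alternate their values in step with each other, and so keep missing the optimal combination.

## 5 Conclusions

For DUCT-C and DUCT-D, the published regret bound follows from a count of dominated assignments, and neither the logarithm nor $\kappa_1$ is needed. For DUCT-A and DUCT-B it is false in general, but it holds for runs without repetition and on simple trees. We have not determined on which other search spaces it holds for those two variants.

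## A Appendix

### A.1 Theorem 1

**Lemma 1.** *Fix a finite run with the recursive bound, an inner agent $k$ and a context $a$. The plays of $k$ in $a$ can be labelled by distinct plans, each costing at least the $y_k$ reported in its play.*

*Proof.* We use induction up the pseudo-tree. A play of $d$ will get a label with $x_k=d$, so we may fix one value $d$, played $m$ times. This fixes the context of each child, and everything said about a child refers to that context.

Label a play of $d$ by combining $x_k=d$ with one plan for each inner child. If the child plays in that step, take the label of its play. If it is exhausted, take any of its labels. An exhausted child reports its least cost, so in either case the combined plan costs at least $y_k$. It remains to make the labels distinct when $m\ge2$.

If no child plays in some play of $d$, then each child reports its least cost as both $y_c$ and $B_c$, so (1) holds and $d$ closes. Hence some child $c$ plays during the $(m-1)$-th play of $d$. As exhaustion is permanent, $c$ plays during each of the first $m-1$, which therefore have distinct labels. For the last label there are three cases.

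1. *The child $c$ has a play besides these $m-1$.* Use the label of such a play, namely the current one if $c$ is not exhausted. The combined label is new.
2. *Otherwise, suppose there is another inner child $c'$.* Now $c$ is exhausted, so we may reuse its latest label. This separates the last label from the first $m-2$. To separate it from the $(m-1)$-th, change the label of $c'$. The change is automatic if $c'$ plays. If $c'$ is exhausted, it has played each of its at least two values, so another label is available.
3. *Otherwise, $c$ is the only inner child and has only these $m-1$ plays.* Then $c$ became exhausted in the last of them, and reported their least cost as $B_c$. So (1) held after the $(m-1)$-th play of $d$, and there is no $m$-th play. ∎

*Proof of Theorem 1.* The root plays once in each step, so there are $T$ distinct root plans of cost at least $f^*+\rho_T$. For the recursive bound these come from Lemma 1. For a run without repetition they are the sampled plans themselves.

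Each plan extends to the leaves in at least two ways, and no extension costs less than the plan. Hence at least $2T$ assignments have $f\ge f^*+\rho_T$.

Write $n=\lambda(A_1)=\lambda(A_2)$. Then $2T\le2n$, and (2) gives $2T\le2n\gamma\epsilon^{-\beta}$ whenever $0<\epsilon<\rho_T$. This proves (4).

The bound in (4) is at most the second entry of (3). For the first entry, $\Delta\le1\le16\ln T$ gives

$$\rho_T\le1\le\frac nT\le\frac nT\cdot\frac{16\ln T}{\Delta}.\qquad∎$$

**Remark.** The constant $\kappa_2$ can be lowered to $\gamma^q\lambda(A_1)$, where $q=\min\{1,2/\beta\}$. Indeed, put $e=\max\{\rho_T,\Delta\}\le1$. Since $\lambda(A_1)\ge T$, at least $T$ assignments have $f\ge f^*+e$, so $e^\beta\le2\gamma n/T$ by (2). Therefore $\rho_T\Delta\le e^2\le e^{\beta q}\le2\gamma^qn/T$, and $2\le16\ln T$.

### A.2 Collected proofs

*Proof of Theorem 2.* Suppose that in context $a$ the value $d'$ is played after $s\ge2$ earlier plays, while $d$ has been played $m$ times. Then $m\ge1$ and $B_{a,d'}\le B_{a,d}$, so $L_{a,d}\le1+L_{a,d'}$. Divide by $\sqrt{2h_a\ln\tau_a}$ and use $\tau_a\ge s\ge2\ln s$ to get

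$$\frac1{\sqrt m}\le\frac1{\sqrt{2\ln s}}+\frac1{\sqrt s}\le\frac2{\sqrt{2\ln s}}.$$

Thus $s\le\exp(2m)$. It follows that $\tau_{a,d'}\le1+\exp(2\tau_{a,d})$ at all times. Summing over $d'$,

$$\tau_a\le G(\tau_{a,d}),\qquad G(x)\triangleq\lambda(\mathcal D)(1+\exp(2x)).$$

On a simple tree, $\tau_{a,d}$ is the visit count of the next context. Apply the inequality at each of the $N-1\le\log_2\lambda(\mathcal D)$ levels of an optimal plan. If that plan has not been sampled, the last count is $0$. Then $T\le H$, where $H$ is the $\lfloor\log_2\lambda(\mathcal D)\rfloor$-fold iterate of $G$ at $0$.

Take $\kappa_1=\kappa_2=H$. For $T>H$ the regret is zero. For $2\le T\le H$, the first entry of (3) is at least $1$ and the second is infinite. ∎

*Proof of Theorem 3.* Let $\eta=T^{-3/2}/8$. Take the pseudo-tree to be the path $x_1,\dots,x_5$, with domains $\{0,1\}$ and constraints

$$f_1(x_1,x_2,x_3)=(1-4\eta)x_1+\eta(1-x_2+x_3),\qquad f_2(x_1,x_3,x_4,x_5)=2\eta x_4.$$

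The problem is normalised, with $f^*=0$ and $\Delta=1-4\eta\ge1/2$. The assumption holds with $\gamma=1$ because $0\le f\le1$. Note that the context of agent 4 omits $x_2$.

Steps with $x_1=1$ cost at least $1/2$, so consider only those with $x_1=0$. They involve five contexts of agents 2, 3 and 4. With probability $1/32$, the random initial order starts with $0$ in all five. We claim that the plays in each of these contexts then alternate $0,1,0,1,\dots$ up to time $T$.

As long as they do, $(x_2,x_3,x_4)$ cycles through

$$(0,0,0),\quad(1,0,1),\quad(0,1,0),\quad(1,1,1),$$

with costs $\eta,2\eta,2\eta,3\eta$. So in each context, once both values have been tried, $0<\hat\mu_{a,1}-\hat\mu_{a,0}\le2\eta$. When the two counts are equal, $0$ is therefore played. When they are $m+1$ and $m\ge1$,

$$L_{a,1}-L_{a,0}\ge m^{-1/2}-(m+1)^{-1/2}\ge\tfrac12T^{-3/2}=4\eta,$$

so $1$ is played. The claim follows by induction, and every sample costs at least $\eta$. ∎

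Finally, the following example explains why the constant in Theorem 2 is large, and why Theorem 1 concerns only steps that are actually taken.

**Example 1.** Take one constraint on $N\ge3$ binary variables, so that the search space is a simple tree. Run the sampling procedure on the function that equals $1/2$ when $(x_1,x_2)=(1,0)$ and $1$ elsewhere.

Consider agent 2 in the context $a=\{x_1=1\}$. It replays the value $1$ only if $B_{a,1}\le1/2$:

- If the value $0$ is not closed, then $B_{a,1}\le B_{a,0}\le1/2$, because every cost seen below $0$ equals $1/2$.
- If it is closed and $B_{a,1}>1/2$, then the agent last reported the bound $1/2$, which closed $x_1=1$ at the root.

As $B_{a,1}\ge1-L_{a,1}$, a replay requires $\tau_{a,1}\le8N\ln T$. Hence, if $1+8N\ln T<2^{N-3}$, some plan with $x_1=x_2=1$ is unsampled. Lower the cost of one of its extensions to $0$. The new problem is normalised, has $\Delta=1$, and satisfies Assumption 1 with $\beta=\gamma=1$. The same random choices produce the same run on it, so $\rho_T\ge1/2$.

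For the naive bound, (3) now forces $\kappa_1\ge T-16\ln T-2^N$, where $T$ can be as large as $\exp(\Omega(2^N/N))$. For the recursive bound, $T\le2^{N-1}$, so with $N=14$ the condition holds throughout the run. The root can thus be exhausted without having seen an optimum.
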